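# Computing the Connected Components of a Submodular Function with Linearly Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** A submodular function is uniquely decomposed into a direct sum of inseparable functions, whose ground sets are called its connected components. We determine, up to a constant factor, how many function evaluations a randomized algorithm needs to find them. For an arbitrary real-valued submodular function on $n$ elements given by an exact value oracle, we give a randomized polynomial-time algorithm that always outputs the connected components and makes $O(n)$ evaluations in expectation. This is optimal. Linear bounds were known for partition matroids and for cut functions of graphs and hypergraphs. For cut functions of undirected graphs with non-negative weights, we also give a deterministic polynomial-time algorithm that finds the connected components with $O(n)$ evaluations, which is again optimal.

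**Keywords** Submodular function · Connected component · Query complexity · Cut query

## 1 Introduction

Let $N$ be a set of $n$ elements. We call $\rho\colon 2^N\to\mathbb{R}$ *submodular* when

$$\rho(X)+\rho(Y)\ge \rho(X\cup Y)+\rho(X\cap Y)$$

holds for all $X,Y\subseteq N$. If $\rho(\emptyset)=0$, then $N$ has a unique finest partition $I_1,I_2,\ldots,I_\delta$ such that $\rho(X)=\sum_p\rho(X\cap I_p)$ for all $X$. Its members are the *connected components* of $\rho$. For the cut function of a graph and the rank function of a matroid, they are the usual connected components. For the entropy function of a family of random variables, they form the finest partition into mutually independent groups.

The components also govern the approximability of constrained problems. Kamiyama [14] gave an algorithm for minimizing a non-negative submodular function under covering type linear constraints with ratio $\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\}$. Here $\Delta_1\ge\Delta_2$ are the two largest numbers of non-zero coefficients in a constraint, and $\Pi=\max_p|I_p|$. That algorithm needs the components explicitly. It obtains them by repeated calls to the algorithm of Queyranne [17], each of which makes $O(n^3)$ evaluations.

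In this paper, we ask how many evaluations are really needed. The method of Bixby, Cunningham, and Topkis [4] uses $O(n^2)$. Harvey [13] showed that $O(n\log n)$ suffice for graphs by binary search, and this argument extends to all submodular functions (see Lemma 3). Connectivity is the most basic case of symmetric submodular function minimization, and the question whether the logarithmic factor is necessary has been studied class by class.

Apers, Efron, Gawrychowski, Lee, Mukhopadhyay, and Nanongkai [1] gave a randomized algorithm with $O(n)$ evaluations for unweighted graphs. Liao and Chakrabarty [15] extended this bound to weighted graphs. They also gave a deterministic algorithm with $O(n\log n/\log\log n)$ evaluations for unweighted graphs. Chakrabarty and Liao obtained a deterministic linear bound for partition matroids [6] and, recently, a randomized linear bound for hypergraphs [7]. In the other direction, Aprile and Ronco [2] proved that finding the components of a matroid requires $\Omega(n\log n)$ calls to an independence oracle.

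We prove that the logarithmic factor can be removed for every submodular function. Our algorithm is randomized, never errs, runs in polynomial time, and makes $O(n)$ calls to an exact value oracle in expectation (Theorem 1). This is optimal even if errors are allowed (Theorem 2). Thus, $O(n)$ evaluations in expectation suffice to compute $\Pi$, or the components of any matroid given by its rank function. They also suffice to decide whether a symmetric submodular function has a minimizer other than $\emptyset$ and $N$. Hence this decision problem cannot yield a superlinear lower bound for randomized symmetric submodular function minimization.

For undirected graphs with non-negative weights, we also remove the randomness (Theorem 3). To our knowledge, no deterministic linear bound was known even for unweighted graphs. Unlike the algorithms of [15], this algorithm outputs only the components, and not a spanning forest. We do not settle the deterministic complexity for general submodular functions. The constants in our bounds are large, and we do not try to optimize them.

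As in [1,6,15], we save the logarithmic factor by coin weighing, and as in [1,15], we repeatedly merge elements known to be connected. Coin weighing needs additivity, which a general submodular function does not have. The main work is therefore to arrange that almost all merges take place in small pieces on which the function behaves like a weighted matching. Our coin weighing routine applies the Möbius inversion idea of Lindström [16] to the points and lines of a finite plane.

## 2 Preliminaries

We are given a submodular function $\rho\colon 2^N\to\mathbb{R}$ with $\rho(\emptyset)=0$ through an oracle returning exact values. It need not be non-negative, monotone, or symmetric. An arithmetic operation or a comparison takes unit time. We write $j$ for $\{j\}$, and $\log x$ for $\log_2\max\{x,2\}$.

Let $f\colon 2^V\to\mathbb{R}$ be submodular with $f(\emptyset)=0$. Define $f(X\mid A):=f(X\cup A)-f(A)$. A subset $X$ of $V$ is a *separator* if $f(X)+f(V\setminus X)=f(V)$. We use the following known facts [9], [10, Section 3.3]. The separators are closed under union, intersection, and complement. The minimal non-empty separators, called the *components* of $f$, partition $V$. Furthermore,

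$$f(X)=\sum_{P}f(X\cap P)\qquad(X\subseteq V),\tag{1}$$

where $P$ ranges over the components.

We use three operations, each of which preserves submodularity.

- For disjoint subsets $A,U$ of $V$, the function $f(\cdot\mid A)$ on $2^U$ is a *minor* of $f$. If $A=\emptyset$, it is the *restriction* to $U$.
- The *dual* of $f$ is $f^*(X):=f(V\setminus X)-f(V)$.
- To *fuse* a subset of $V$ is to regard it as a single element.

Every function obtained from $\rho$ by these operations has the form $\rho(\varphi(X))-\rho(\varphi(\emptyset))$ for a known map $\varphi$. Thus, evaluating it takes at most two evaluations of $\rho$.

**Lemma 1** *Every component of a minor of $f$ is contained in a component of $f$. Taking the dual, or fusing a subset of a component, does not change the components.*

*Proof* By (1), for every component $P$ of $f$, the set $P\cap U$ is a separator of every minor on $U$. The value $f(X)+f(V\setminus X)-f(V)$ is unchanged when $f$ is replaced by $f^*$. Finally, no separator splits a subset of a component. □

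A subset $S$ of $V$ is *modular* if $f(S)=\sum_{i\in S}f(i)$. By subadditivity, all subsets of a modular set are modular. Fix a modular set $S$. We call its elements *columns*, and the elements of $Z:=V\setminus S$ *rows*. For $Y\subseteq S$ and $J\subseteq Z$, define

$$R(Y,J):=f(J\mid S\setminus Y)-f(J\mid S)=f(Y)+f((S\setminus Y)\cup J)-f(S\cup J).\tag{2}$$

Notice that $R(Y,J)=0$ if $Y$ or $J$ is empty. Let $G$ be the bipartite graph in which a column $i$ and a row $j$ are adjacent if $R(i,j)>0$.

A set $J$ of rows is *free* if $f(J\mid S)=\sum_{j\in J}f(j\mid S)$. It is *clean* if every row in $J$ has a neighbor and no component of the restriction of $f$ to $S\cup J$ contains two columns. A pair $(Y,J)$ is *regular* if, for all $Y'\subseteq Y$ and $J'\subseteq J$,

$$R(Y',J')=\sum_{P}R(Y'\cap P,J'\cap P),\tag{3}$$

where $P$ ranges over the components of the induced subgraph $G[Y'\cup J']$. Regularity is inherited by subsets of $Y$ and $J$.

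**Lemma 2** *The following statements hold.*

1. *$R$ is non-negative and non-decreasing in each argument. A row $j$ has a neighbor in $Y$ if and only if $R(Y,j)>0$. The two ends of an edge of $G$ lie in the same component of $f$.*
2. *If $J$ is free, then $(S,J)$ is regular, and the restriction of $f$ to $S\cup J$ has the same components as $G[S\cup J]$.*
3. *If $J$ is clean, then $(S,J)$ is regular, and every row in $J$ has exactly one neighbor.*

*Proof* Non-negativity and monotonicity in $Y$ follow from submodularity. So does monotonicity in $J$, because $R(Y,J)=f(Y)-f(Y\mid (S\setminus Y)\cup J)$. By (2), $R(Y,j)=0$ means that $Y$ is a separator of the restriction to $S\cup j$. By monotonicity and closure under union, this holds if and only if $R(i,j)=0$ for all $i\in Y$.

Let $f_{Y,J}$ denote the minor $f(\cdot\mid S\setminus Y)$ on $Y\cup J$. The set $Y$ is modular for $f_{Y,J}$, and the function (2) defined from $f_{Y,J}$ and $Y$ agrees with $R$. Applying (1) to $f_{Y,J}$, we obtain

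$$R(Y',J')=\sum_{P:\text{ component of }f_{Y,J}}R(Y'\cap P,J'\cap P)\qquad(Y'\subseteq Y,\ J'\subseteq J).\tag{4}$$

In particular, the ends of an edge of $G[Y\cup J]$ lie in the same component of $f_{Y,J}$. Taking $Y=S$ and $J=Z$ finishes the proof of the first statement.

Assume that $J$ is free, and put $g:=f_{Y,J}$. Let $Y'\cup J'$ be a union of components of $G[Y\cup J]$. For $j\in J'$ we have $R(Y\setminus Y',j)=0$, that is, $g(j\mid Y')=f(j\mid S)$. Hence

$$g(Y'\cup J')\le g(Y')+\sum_{j\in J'}f(j\mid S).$$

The same inequality holds for the complement of $Y'\cup J'$. The two right-hand sides add up to $g(Y)+f(J\mid S)=g(Y\cup J)$, so $Y'\cup J'$ is a separator of $g$. Thus, $g$ and $G[Y\cup J]$ have the same components. This applies to every $Y$ and, since subsets of a free set are free, to every subset of $J$. The second statement now follows from (4).

Assume that $J$ is clean. Then each row in $J$ has exactly one neighbor, and the components of $f_{S,J}$ are the stars of $G[S\cup J]$ centered at the columns. Consider (4) with $Y=S$. A star whose center is not in $Y'$ contributes zero. Every other star meets $Y'\cup J'$ in a component of $G[Y'\cup J']$. The remaining components of this graph are single rows, which contribute zero to (3). This proves the third statement. □

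If $(Y,J)$ is regular, then for $Y'\subseteq Y$ and $J'\subseteq J$ we have $R(Y',J')>0$ if and only if an edge joins $Y'$ and $J'$. The next lemma records what binary search achieves.

**Lemma 3** *Assume that $|V|\le k$. The following tasks can be done deterministically in polynomial time.*

1. *Find $\min\{d,\deg j\}$ neighbors of a row $j$ with $O(1+\min\{d,\deg j\}\log k)$ evaluations.*
2. *Given a regular pair $(Y,J)$, find the rows in $J$ having a neighbor in $Y$, and one such neighbor for each, with $O(1+M\log u)$ evaluations. Here $M$ is the number of these rows, and $u:=|Y|+|J|$.*
3. *Given any set $J$ of rows, find the components of the restriction of $f$ to $S\cup J$ with $O((2|J|+|S|-c)\log k)$ evaluations, where $c$ is their number.*

*Proof* In the first two tasks, we can test with $O(1)$ evaluations whether a set contains an element that we are looking for. Thus, each such element is found by halving.

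For the third task, we insert the rows of $J$ one by one. When the current components are fused, they form a modular set. A single row is free. By Lemma 2(2), the new components are obtained by merging the new row with all its neighbors. If it has $d$ neighbors, this costs $O(1+d\log k)$ evaluations and changes the number of components by $1-d$. The values of $d$ therefore add up to $|S|+|J|-c$. □

## 3 Algorithm

We begin with two lemmas on an unknown vector $v\in\mathbb{R}^U$. In these lemmas, a *query* returns $v(X):=\sum_{j\in X}v(j)$ for a chosen subset $X$ of $U$.

**Lemma 4** *Let $U_1,\ldots,U_t$ be disjoint subsets of $U$, and let each of their elements $j$ have a weight $w_j\in\{0,1,\ldots,W\}$. Then the $t$ sums $\sum_{j\in U_a}w_jv(j)$ can be computed with $O(t+W^2)$ queries.*

*Proof* Choose a prime $q\ge\max\{W,\sqrt t\}$ with $q=O(W+\sqrt t)$. Choose distinct lines $\ell_1,\ldots,\ell_t$ in the plane $\mathbb{F}_q^2$. For $j\in U_a$, choose a set $T_j$ of $w_j$ points on $\ell_a$. For all other $j$, put $T_j:=\emptyset$. We query the $q^2+t$ sets

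$$X_p:=\{j\mid p\in T_j\}\quad(p\in\mathbb{F}_q^2),\qquad X'_a:=\{j\notin U_a\mid T_j\cap\ell_a\ne\emptyset\}\quad(1\le a\le t).$$

Two distinct lines share at most one point. Hence

$$\sum_{p\in\ell_a}v(X_p)=\sum_{j\in U}|T_j\cap\ell_a|\,v(j)=\sum_{j\in U_a}w_jv(j)+v(X'_a),$$

which determines the required sums. □

Results close to the next lemma are known [5,8]. We give a deterministic polynomial-time proof, which combines Lemma 4 with a moment test familiar from streaming algorithms (see, e.g., [11]).

**Lemma 5** *Fix $\eta>0$. If $v$ is non-negative, then its support can be found deterministically in polynomial time with $O(1+M+|U|^\eta)$ queries, where $M$ is the size of the support. The number $M$ need not be known.*

*Proof* Put $C:=\max\{2,\lceil |U|^{\eta/5}\rceil\}$ and $\kappa:=\lceil5/\eta\rceil$. Name the elements of $U$ by distinct strings in $\{1,\ldots,C\}^\kappa$. The *mass* of a prefix is the sum of $v$ over the elements whose names begin with it. If $v(U)=0$, we stop. Otherwise we find the prefixes of positive mass in order of length. There are at most $M$ of each length.

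Assume that those of some length are known. A *task* consists of such a prefix $\pi$ and an interval $D$ of digits. Initially there is one task for each $\pi$, with $D=\{1,\ldots,C\}$. For a task, let $x_c$ be the mass of $\pi c$, and define $m_e:=\sum_{c\in D}c^ex_c$ for $e=0,1,2$. We maintain $m_0>0$. We have

$$m_0m_2-m_1^2=\sum_{c,c'\in D:\ c<c'}x_cx_{c'}(c-c')^2.$$

If this value is zero, then $m_1/m_0$ is the only digit $c$ in $D$ with $x_c>0$, and the task is finished. Otherwise we split $D$ into the digits at most $m_1/m_0$ and the others. Both new tasks have positive mass.

The current tasks concern disjoint subsets of $U$. By Lemma 4, a round processing all $t$ current tasks takes $O(t+C^4)$ queries. There are at most $C$ rounds, because the intervals shrink. There are at most $2M$ tasks in total, because they form a binary forest with at most $M$ leaves. Thus, each of the $\kappa$ lengths costs $O(M+C^5)$ queries. □

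We will twice *interleave* a safe procedure and a fast procedure. This means that they take turns, one evaluation at a time, until one of them succeeds. The safe procedure always succeeds. The fast procedure relies on an assumption that may be false, and it succeeds only if its answer passes a final check. It is abandoned if the check fails or an instruction cannot be executed. The total cost is within a constant factor of the cost of either procedure that would succeed on its own.

Grebinski and Kucherov [12] showed that a hidden matching can be learned with linearly many additive queries. We need the following version.

**Lemma 6** *Fix $\eta>0$. There is a deterministic polynomial-time procedure $\mathsf{Match}_\eta(Y,J)$ that performs the task of Lemma 3(2) with $O(1+M\log u)$ evaluations. If $G[Y\cup J]$ has maximum degree at most one, then it makes $O(1+M+u^\eta)$ evaluations.*

*Proof* We interleave Lemma 3(2) with the following fast procedure, which assumes that the edges form a matching. Under this assumption, (3) shows that $R(Y',J')$ is the sum of $R(i,j)$ over the edges between $Y'$ and $J'$. Hence Lemma 5 applies whenever one argument of $R$ is fixed.

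Using $R(\cdot,J)$ and $R(Y,\cdot)$, we find the $M$ matched columns and the $M$ matched rows with $O(1+M+u^\eta)$ evaluations. We name the matched columns by distinct pairs in $\{1,\ldots,\lceil\sqrt M\rceil\}^2$. For each coordinate and each value, let $Y'$ be the set of matched columns having this value in this coordinate. We find the rows matched into $Y'$ by applying Lemma 5, with exponent $1/2$, to $R(Y',\cdot)$ on the matched rows. These $O(\sqrt M)$ applications cost $O(\sqrt M)$ each. They determine both coordinates of the neighbor of every matched row.

Finally, we check that every reported pair is an edge, and that $R(Y,J'')=0$ for the set $J''$ of unreported rows. An answer passing this check is correct whether or not the assumption holds. □

We call $(f,S)$ a *linking instance* if $S$ is modular and every row has a neighbor. To *solve* it is to link every row to a column lying in the same component of $f$. This column need not be a neighbor of the row. In what follows, $k\ge2$ is a given upper bound on the size of the ground set, and

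$$b:=\lceil k^{1/200}\rceil .$$

Our first algorithm is intended for a clean set $J$ with $1\le|J|\le b$. We call the unique neighbor of a row in $J$ its *color*. The algorithm removes frequent colors first, so that longer and longer blocks of rows are unlikely to repeat a color.

**Algorithm 1** (a clean set $J$)

1. Let $\lambda$ be the largest integer with $16^\lambda\le\sqrt b$. Sample $16^\lambda-1$ rows from $J$ uniformly and independently, and find their colors by Lemma 3(1).
2. For $0\le\ell\le\lambda$, let $Y_\ell$ be the set of colors of the first $16^\ell-1$ samples. Put $Y_{\lambda+1}:=S$.
3. Order $J$ uniformly at random, and declare all its rows unfinished.
4. For $\ell=0,1,\ldots,\lambda$, cut this order into consecutive blocks of $2^\ell$ rows, the last of which may be shorter. For each block, call $\mathsf{Match}_{1/3200}(Y_{\ell+1},J')$, where $J'$ is its set of unfinished rows. A row whose neighbor is found becomes finished.
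5. Output the colors.

The second algorithm solves any linking instance, and it is efficient when there are few columns.

**Algorithm 2** (a linking instance with few columns)

Partition the rows into at most $\lceil k/b\rceil$ non-empty sets of size at most $b$. For each of these sets $J$ in turn, do the following.

1. Find the components of the restriction of $f$ to $S\cup J$ by interleaving two procedures.
   - The safe procedure is Lemma 3(3).
   - The fast procedure runs Algorithm 1. It partitions $S\cup J$ into one part for each used color, consisting of this column and its rows, and one part containing all unused columns. It checks that the values of $f$ on the parts add up to $f(S\cup J)$. If so, it returns the parts, with the last one split into singletons.
2. Link each row in $J$ to a column in its component.
3. For each component found, fuse its columns into one column, and update $f$ and $S$ accordingly.

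A link to a fused column is understood as a link to any one of its original members.

The third algorithm removes, by Algorithm 2, the rows that interact with a small sample. The remaining rows are handled by $\mathsf{Match}$.

**Algorithm 3** (a linking instance on $k$ elements)

1. Put $L:=\lceil k^{1/100}\rceil$ and $\Lambda:=L^{45}$. Give each element $x$ an independent uniform label $h(x)\in\{1,\ldots,\Lambda\}$. Let $S_a$ and $J_a$ be the sets of columns and rows with label $a$, respectively.
2. Put $Z_0:=J_1\cup\cdots\cup J_{L^{42}}$. For each $j\in Z_0$, find $\min\{L^2,\deg j\}$ neighbors by Lemma 3(1), and link $j$ to one of them. Let $H$ consist of all the neighbors found and all the columns in $S_1\cup\cdots\cup S_{L^{44}}$.
3. Let $Z_1$ be the set of unlinked rows $j$ with $R(H,j)>0$. Link them by applying Algorithm 2 to $(f_{H,Z_1},H)$.
4. Let $Z_2$ be the set of unlinked rows $j$ with $f(j\mid S\cup Z_0)<f(j\mid S)$. Let $g$ be the minor $f(\cdot\mid S)$ on $Z_0\cup Z_2$. Find the components of the restriction of $g$ to $Z_0$ by Lemma 3(3), starting from the empty modular set. Fuse each of them, and apply Algorithm 2 to $g$ with these as the columns. This assigns a member of $Z_0$ to each $j\in Z_2$. Link $j$ to the same column as this member.
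5. Let $Z_3$ be the set of unlinked rows $j$ with $f(j\mid S\cup(J_{h(j)}\setminus j))<f(j\mid S)$. Link each of them to a neighbor by Lemma 3(1).
6. For each pair $(a,c)\in\{1,\ldots,\Lambda\}^2$ in turn, call $\mathsf{Match}_{1/10}(S_c,J')$, where $J'$ is the set of currently unlinked rows in $J_a$. Link each reported row to the neighbor found.

We can now describe the main algorithm, which is first called with $f=\rho$.

**Algorithm 4** (the components of $f\colon2^V\to\mathbb{R}$)

1. Output as a component every element that is by itself a separator, and delete these elements from $V$. If $V$ becomes empty, halt.
2. Starting from $S=\emptyset$, scan $V$, and add $j$ to $S$ whenever $f(j\mid S)=f(j)$. Put $Z:=V\setminus S$.
3. If $|Z|\ge|V|/3$, apply Algorithm 3 to $(f,S)$.
4. Otherwise, recursively find the components of the minor $f(\cdot\mid S)$ on $Z$. Fuse each of them, obtaining a function $\bar f$ on $S\cup\bar Z$. Apply Algorithm 3 to $(\bar f^{\,*},\bar Z)$.
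5. Fuse each column with the rows linked to it. Recursively find the components of the resulting function, and output the corresponding subsets of $V$.

**Lemma 7** *For every outcome of the random choices, Algorithms 2 and 3 solve their linking instances, and Algorithm 4 outputs the components of $f$.*

*Proof* Consider Algorithm 2. If the check is passed, then subadditivity implies that every part is a separator of the restriction to $S\cup J$. The unused columns form a modular separator, so each of them is a component. Every other part contains one column, and every row lies in the same component as some column. Hence each such part is a component. Thus, Step 1 is correct, and *the check can be passed only if $J$ is clean*. By Lemma 1, the links and the fusions are valid. After the fusions, $S$ is still modular and $R(S,j)=f(j)-f(j\mid S)$ is unchanged, so we still have a linking instance.

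Consider Algorithm 3. The instances in Steps 3 and 4 are linking instances by the definitions of $Z_1$ and $Z_2$. The resulting links are valid by Lemma 1. If $j\in J_a$ is unlinked after Step 5, then submodularity gives $f(j\mid S\cup T)=f(j\mid S)$ for every $T\subseteq J_a\setminus j$. Hence the unlinked rows of $J_a$ form a free set, and all the pairs in Step 6 are regular by Lemma 2(2). Every row has a neighbor in some $S_c$, so all rows are eventually linked.

Consider Algorithm 4. By (1), Step 1 does not change the other components. The set $S$ is modular. Every $j\in Z$ satisfies $f(j\mid S)<f(j)$, because this was true when $j$ was rejected. Thus, $(f,S)$ is a linking instance. In Step 4, equation (1) for the minor gives

$$\bar f^{\,*}(X)=-\sum_{z\in X}\bar f(z\mid S)\qquad(X\subseteq\bar Z),$$

so $\bar Z$ is modular for $\bar f^{\,*}$. For $i\in S$, Step 1 guarantees that

$$\bar f^{\,*}(i)-\bar f^{\,*}(i\mid\bar Z)=f(V\setminus i)-f(V)+f(i)>0.$$

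Hence $(\bar f^{\,*},\bar Z)$ is a linking instance. All recursive calls have smaller ground sets, and the statement follows by induction from Lemma 1. □

## 4 Analysis

In this section, the *cost* of a computation is its number of evaluations.

**Lemma 8** *If $J$ is clean and $1\le|J|\le b$, then Algorithm 1 finds all the colors at expected cost $O(b)$.*

*Proof* Step 1 costs $O(\sqrt b\log k)=O(b)$. By Lemma 2(3), all calls to $\mathsf{Match}$ are made on regular pairs. By induction, a row is finished before stage $\ell$ of Step 4 if and only if its color is in $Y_\ell$. Since $Y_{\lambda+1}=S$, all the colors are found.

Fix $\ell$, and put $t:=2^\ell$. If $\ell<\lambda$, then each call in stage $\ell$ has $u\le16t^4+t$. If $\ell=\lambda$, then $b<(2t)^8$, and $u\le k\le b^{200}$. In both cases $u\le(2t)^{1600}$.

Call a block *bad* if two of its unfinished rows have the same color. By Lemma 6, a bad block costs $O(t\log 2t)$. Any other block costs $O(M+\sqrt t)$, where $M$ is the number of rows that it finishes.

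Let $p_i$ be the fraction of rows in $J$ with color $i$, and put $s:=t^4-1$. The samples and the order are independent. Hence the probability that two given positions hold unfinished rows of the same color is at most

$$\sum_i p_i^2(1-p_i)^s\le\frac1{s+1}=t^{-4}.$$

Here we used $(s+1)p(1-p)^s\le1$, whose left-hand side is a binomial probability. Thus, a block is bad with probability at most $t^{-2}$, and this event contributes $O(1)$ to its expected cost.

Stage $\ell$ has at most $2b/t$ blocks, and each row is finished once. The total expected cost is therefore

$$O\Big(b+\sum_{\ell\ge0}\frac{b}{2^{\ell}}\cdot2^{\ell/2}\Big)=O(b).\qquad\square$$

**Lemma 9** *The expected cost of Algorithm 2 is $O(k+|S|\,b\log k)$, where $S$ is the initial set of columns.*

*Proof* If a set $J$ is clean when it is processed, then the fast procedure succeeds. Its check costs $O(b)$. By Lemma 8, the conditional expected cost of this set is $O(b)$, so the clean sets cost $O(k)$ in total.

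If $J$ is not clean, then the check cannot be passed, and the safe procedure runs to completion. Step 3 then decreases the number of columns by some $d\ge1$. By Lemma 3(3), the cost is $O((b+d)\log k)=O(db\log k)$. The values of $d$ add up to at most $|S|$. □

**Lemma 10** *The expected cost of Algorithm 3 is $O(k)$.*

*Proof* The tests defining $Z_1,Z_2,Z_3$ cost $O(k)$. We have $\mathbb{E}|Z_0|\le k/L^3$ and $\mathbb{E}|H|\le2k/L$. By Lemmas 3 and 9, the expected cost of Steps 2–4 is

$$O\big(k+(k/L)\,b\log k\big)=O(k).$$

Next we consider Step 5. Fix a row $j$, and put $r:=L^{42}$. Call a label $a$ *active* if $f(j\mid S\cup(J_a\setminus j))<f(j\mid S)$. If $j\in Z_3$, then $h(j)>r$ and $h(j)$ is active. Furthermore, none of $1,\ldots,r$ is active, because $f(j\mid S\cup Z_0)=f(j\mid S)$.

Condition on $h(j)=a>r$. The joint distribution of the sets $J_1\setminus j,\ldots,J_\Lambda\setminus j$ is invariant under permutations of the labels. Hence each of the $r+1$ labels $1,\ldots,r,a$ is equally likely to be the only active one among them. These events are disjoint, so $\Pr[j\in Z_3]\le1/(r+1)$. The expected cost of the searches in Step 5 is $O((k/r)\log k)=O(k)$.

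It remains to consider Step 6. Call a row *light* if its degree is at most $L^2$. Call a column *light* if it is adjacent to at most $L^4$ light rows. Let $G_0$ be the subgraph of $G$ induced by the light rows and the light columns. It does not depend on the labels. It has at most $kL^2$ edges, and its maximum degree is at most $L^4$.

Let $\mathcal{E}$ be the event that every non-light row has a neighbor with label at most $L^{44}$, and every non-light column has a light neighbor in $Z_0$. Both $(1-L^{-1})^{L^2}$ and $(1-L^{-3})^{L^4}$ are at most $e^{-L}$. Hence $\mathcal{E}$ fails with probability at most $ke^{-L}$. Step 6 always costs $O(\Lambda^2+k\log k)$, so the failure of $\mathcal{E}$ contributes $O(1)$ to the expectation.

Assume that $\mathcal{E}$ holds. Step 2 finds all the neighbors of each light row in $Z_0$, so $H$ contains every non-light column. A row reaching Step 6 has no neighbor in $H$. Hence it is light, and all its edges belong to $G_0$.

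Call $(a,c)$ *bad* if $G_0[S_c\cup J_a]$ contains a path with two edges. Let $B$ be the total number of edges in these subgraphs over all bad pairs. At most $B$ rows are linked in the calls for bad pairs, and at most $k$ rows are linked altogether. By Lemma 6, Step 6 costs

$$O\big(k+\Lambda^2k^{1/10}+B\log k\big)=O(k+B\log k).$$

We finally bound $\mathbb{E}B$, without conditioning on $\mathcal{E}$. Fix an edge $e$ of $G_0$, and condition on the labels $a$ and $c$ of its row and its column. There are $O(L^8)$ two-edge paths meeting $e$. Each has a vertex outside $e$, so it lies in $S_c\cup J_a$ with probability at most $\Lambda^{-1}$. There are at most $kL^8$ other two-edge paths, and each lies in $S_c\cup J_a$ with probability $\Lambda^{-3}$. Since $k\le L^{100}$, the pair $(a,c)$ is bad with probability

$$O\big(L^{8-45}+L^{108-135}\big)=O(L^{-27}).$$

Therefore $\mathbb{E}B=O(kL^{-25})$, and $\mathbb{E}[B\log k]=O(k)$. □

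**Theorem 1** *Let $\rho$ be a real-valued submodular function on $n$ elements with $\rho(\emptyset)=0$, given by an exact value oracle. Then Algorithm 4 always outputs the components of $\rho$, runs in polynomial time, and makes $O(n)$ evaluations in expectation.*

*Proof* Correctness is Lemma 7. By Lemma 10, there is a constant $\gamma$ such that a call on $k$ elements has expected cost at most $\gamma k$, apart from its recursive calls.

If Step 3 is executed, there is one recursive call, on at most $2k/3$ elements. If Step 4 is executed, there are two, each on fewer than $k/3$ elements. By induction, the total expected cost is at most

$$\gamma k+3\gamma\cdot\frac{2k}{3}=3\gamma k.$$

There are $O(n)$ recursive calls. Each makes polynomially many evaluations for every outcome of the random choices, and does polynomial work between consecutive evaluations. □

A counting argument shows that this bound cannot be improved.

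**Theorem 2** *Every randomized algorithm that finds the components of every submodular function on $n$ elements with probability at least $2/3$ makes $\Omega(n)$ evaluations in expectation on some input.*

*Proof* For each of the $2^{n-1}$ partitions of $N$ into at most two parts, let $\rho(X)$ be the number of parts that $X$ meets. This function is submodular, and its components are the parts. The value of every non-empty set is $1$ or $2$.

Assume that the expected cost is at most $Q$ on each of these inputs. If we stop the algorithm when it would exceed $3Q$ evaluations, then it still succeeds with probability at least $1/3$. Thus, for some fixed random choices, it succeeds on at least $2^{n-1}/3$ inputs. With these choices it has at most $2^{3Q}$ possible outputs. Hence $Q=\Omega(n)$. □

## A Algorithm for Cut Functions

In this appendix, $\rho$ is the cut function of an unknown undirected graph $\Gamma$ on $N$ with non-negative real weights. Edges of weight zero are regarded as absent. The components of $\rho$ are those of $\Gamma$.

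For disjoint subsets $F,X$ of $N$, the total weight of the edges between them is

$$\tfrac12\big(\rho(F)+\rho(X)-\rho(F\cup X)\big),$$

which is additive in $X$. Put $t:=\lceil n^{1/4}\rceil$. By Lemma 5, for disjoint sets $F$ and $U$ we can find the $M$ vertices in $U$ having a neighbor in $F$ with $O(M+t)$ evaluations. We call this a *search from $F$ into $U$*.

The algorithm first cuts $N$ into layers. Small layers far from each other are not adjacent, so they can be explored simultaneously. Large layers are few, and each of them meets few components.

**Algorithm 5**

1. Put $V_0:=\emptyset$, and construct layers $V_1,\ldots,V_r$ until $N$ is exhausted. The layer $V_a$ is the result of a search from $V_{a-1}$ into the vertices not yet in a layer. If it has fewer than $t$ vertices, add arbitrary remaining vertices, called *seeds*, until it has $t$ vertices or none remains.
2. Put $W_a:=V_{a-1}\cup V_a$. Call $a$ *small* if $|W_a|\le t^2$, and *large* otherwise. For each residue modulo $3$, explore together the graphs $\Gamma[W_a]$ for all small $a$ with this residue. Initially all their vertices are undiscovered. Repeat the following until all of them are processed.
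   - In each $W_a$ that has an unprocessed vertex, choose a discovered unprocessed vertex. If there is none, discover an arbitrary new vertex and choose it.
   - Search from the set of chosen vertices into the undiscovered vertices of these sets $W_a$. Mark each vertex found as discovered, and join it to the vertex chosen in its own $W_a$. Mark the chosen vertices as processed.
3. Put $\mathcal{P}_0:=\emptyset$. For $a=1,\ldots,r$, compute the partition $\mathcal{P}_a$ into the components of $\Gamma[V_1\cup\cdots\cup V_a]$ as follows.
   - If $a$ is small, merge the overlapping sets among the members of $\mathcal{P}_{a-1}$ and the components of $\Gamma[W_a]$.
   - If $a$ is large, take in turn each member $P$ of $\mathcal{P}_{a-1}$ meeting $V_{a-1}$. Search from $P$ into the unassigned vertices of $V_a$, and assign the vertices found to $P$. Regard each seed in $V_a$ as a singleton. Test every pair of these enlarged sets and singletons for adjacency, and merge accordingly. Keep the other members of $\mathcal{P}_{a-1}$.
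4. Output $\mathcal{P}_r$.

**Theorem 3** *Algorithm 5 deterministically finds the components of an undirected graph with $n$ vertices and non-negative weights in polynomial time, with $O(n)$ exact evaluations of its cut function. Every deterministic algorithm for this problem makes at least $n-1$ evaluations on some input.*

*Proof* All the layers except the last have at least $t$ vertices. Hence $r\le n/t+1$, and Step 1 costs $O(n+rt)=O(n)$. Every edge lies within a layer or joins consecutive layers.

It follows that the sets $W_a$ with a common residue modulo $3$ are pairwise disjoint and non-adjacent. Thus, a vertex found in Step 2 is adjacent to the vertex chosen in its own $W_a$. Step 2 is therefore an ordinary graph search in each $\Gamma[W_a]$, and it finds the components of this graph. For each residue there are at most $t^2$ searches, and each vertex is found at most once. The cost is $O(n+t^3)=O(n)$.

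Step 3 is correct for small $a$, because every new edge lies in $W_a$. For large $a$, every non-seed vertex of $V_a$ is assigned, and every set being tested induces a connected graph. The members of $\mathcal{P}_{a-1}$ missing $V_{a-1}$ have no neighbor in $V_a$. Hence Step 3 is correct also in this case.

We claim that at most $t$ members of $\mathcal{P}_a$ meet $V_a$. If $V_a$ contains a seed, then $|V_a|\le t$. Otherwise every vertex in $V_a$ has a neighbor in $V_{a-1}$. In this case, each member of $\mathcal{P}_a$ meeting $V_a$ contains a member of $\mathcal{P}_{a-1}$ meeting $V_{a-1}$, and the claim follows by induction.

Thus, a large index $a$ needs at most $t$ searches and $O(t^2)$ adjacency tests, which cost $O(|V_a|+t^2)$. Since $\sum_a|W_a|\le2n$, there are at most $2n/t^2$ large indices. Hence Step 3 costs $O(n)$.

The lower bound is a standard dimension argument (see [3] for related bounds). Run a deterministic algorithm on a star with $n-1$ edges of unit weight. Each answer is a linear function of these weights. If there are fewer than $n-1$ evaluations, then some non-zero vector is annihilated by all these functions. Move the weights along this vector or its negative until a weight first becomes zero. The resulting graph is disconnected and gives the same answers, so the algorithm fails on one of the two graphs. □
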